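# Inference in Series Regression after Searching over Powers and Cross-Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher who fits a polynomial in several covariates can choose its powers and cross-products in exponentially many ways. This paper determines how much that choice can distort inference. The search covers all hierarchical specifications with at most $K$ terms and at most $r$ covariates per term. For the regression function at a point, the largest *t*-statistic has exact order $\sqrt{\log\log K}$ if $r=1$, $(\log K)^{5/4}$ if $r=2$, and $K^{1/2-1/r}$ if $r\ge3$. Regressors may be dependent, and errors heteroskedastic and non-Gaussian. For $r\ge2$, rounding each selected exponent up to a power of two lowers the critical value to order $(\log K)^{(r-1)/2}$, and no rule that enlarges the model by a bounded factor does better. In a partially linear model, the usual robust interval remains valid after any such search among adequate specifications, whatever the design, if $K=o(n/\log^{5/2}n)$ for $r=2$ or $K=o(n^{r/(2r-2)})$ for $r\ge3$. These thresholds are sharp.

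*Keywords:* Series regression, Specification search, Post-selection inference, Interactions, Undersmoothing, Many regressors.

*JEL classification:* C12, C14.

## 1 Introduction

Let $\{y_i,x_i\}_{i=1}^n$ be a random sample from the model
$$y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,\qquad x_i\in[-1,1]^d. \tag{1.1}$$
A power series estimator regresses $y_i$ on monomials in $x_i$. With one covariate, the only choice is the degree. With several, the researcher must also decide which covariates get high powers and which get interacted.

Kang (2019) protects series inference against specification search by taking the critical value from the largest *t*-statistic among the candidates. His candidates form a list indexed by the number of terms. As he points out, however, applied researchers try different powers and cross-products. The eleven specifications in his example, from Blomquist and Newey (2002), are one path through a much larger collection. A reader who does not know which paths were tried needs protection against all of them.

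This paper finds the price of that protection. We allow every *hierarchical* specification, that is, every set of monomials that contains the divisors of each of its members. There are at most $K$ terms, and each involves at most $r$ covariates. The price depends on $r$ as follows.

| $r$ | Order of critical value for $g_0(x)$ | Order after optimal enlargement | Usual *t*-test in the partially linear model survives the search when |
|---|---|---|---|
| $2$ | $(\log K)^{5/4}$ | $(\log K)^{1/2}$ | $K=o(n/\log^{5/2}n)$ |
| $3$ | $K^{1/6}$ | $\log K$ | $K=o(n^{3/4})$ |
| any $r\ge3$ | $K^{1/2-1/r}$ | $(\log K)^{(r-1)/2}$ | $K=o(n^{r/(2r-2)})$ |

Every entry comes with a matching lower bound. Searching over two-way interactions therefore costs a logarithmic factor, while searching over three-way interactions changes the polynomial rate at which the interval shrinks. Undersmoothing by doubling every selected exponent does not repair this loss. Rounding the exponents up to powers of two does. The last column needs no condition on the distribution, rank or leverage of the controls.

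All of these results rest on a comparison with sums of independent normal variables over lattice sets. We show that the squared distance between the weights of two specifications behaves like the number of terms in which they differ, even when the regressors are dependent. We then find the order of the largest such sum over all hierarchical sets with at most $K$ elements.

The closest earlier results are those of Kang (2019) and Armstrong and Kolesár (2018). The latter obtain iterated-logarithm critical values for a search over one bandwidth, and our case $r=1$ is the series counterpart. Kang bounds the critical value by a multiple of $\sqrt{\log p}$ for $p$ candidates. Applied to our collection, that bound would give $K^{1/4}$ for $r=2$ and $K^{1/3}$ for $r=3$. Simultaneous inference over models is developed by Berk et al. (2013) and Bachoc, Preinerstorfer, and Steinberger (2020). For a single specification, see Newey (1997) and Belloni et al. (2015), and for the partially linear model, Donald and Newey (1994) and Cattaneo, Jansson, and Newey (2018). Cohen, Migliorati, and Nobile (2017) study the stability of least squares uniformly over hierarchical sets.

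The probabilistic problem is classical when the sets are confined to a square or cube. Dudley (1982) showed that dimension two is critical. The exponent $3/4$ for the square comes from the matching theorems of Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989); see also Talagrand (2014) and Ding and Wirth (2023). The exponent $1/2-1/r$ for the cube also governs isotonic regression (Han et al. (2019), Deng and Zhang (2020)). Our Lemma 1 is a version of these results, and we claim no novelty for it. A limit on the number of terms does not confine a specification to a square of comparable area, and this is why the exponent here is $5/4$.

Section 2 describes the candidate set. Section 3 treats inference at a point, Section 4 confidence bands, and Section 5 the partially linear model. Section 6 concludes, and Appendix A contains the proofs.

### 1.1 Notation

Write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Multi-indices are ordered coordinatewise, and $\operatorname{dist}$ is distance in the maximum norm $|\cdot|_\infty$. For sets, $|A|$ is the cardinality and $\triangle$ the symmetric difference. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line but never depend on $n$, $K$ or the specification. We write $a\asymp b$ if $cb\le a\le Cb$, and $X_n\asymp_P b_n$ if $P(cb_n\le X_n\le Cb_n)\to1$.

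## 2 Setup

A specification is a finite set $A\subset\mathbb N_0^d$, with regressors $P_A(x)=(x_1^{\nu_1}\cdots x_d^{\nu_d})_{\nu\in A}$. It is *hierarchical* if $\nu\in A$ and $\mu\le\nu$ imply $\mu\in A$. This is the condition under which the fit does not depend on the origins chosen for the covariates (Peixoto (1990)). The *order* of $A$ is the largest number of nonzero coordinates of any $\nu\in A$. Additive models have order one.

Put $\widehat Q_A=n^{-1}\sum_iP_A(x_i)P_A(x_i)'$ and $\widehat k_A(x,u)=P_A(x)'\widehat Q_A^{-1}P_A(u)$. The least squares estimator and its robust variance estimator are
$$\widehat g(A,x)=\frac1n\sum_i\widehat k_A(x,x_i)y_i,\qquad \widehat V(A,x)=\frac1n\sum_i\widehat k_A(x,x_i)^2\,\widehat\varepsilon_{Ai}^2,$$
where $\widehat\varepsilon_{Ai}=y_i-\widehat g(A,x_i)$. The *t*-statistic and the approximation error are
$$\widehat T(A,x)=\frac{\sqrt n\,(\widehat g(A,x)-g_0(x))}{\widehat V(A,x)^{1/2}},\qquad \rho(A)=\min_b\sup_u|g_0(u)-P_A(u)'b|.$$

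**Assumption 2.1.** (Candidate set) The integers $1\le r\le d$ and the number $\delta\in(0,1)$ are fixed, and $K=K_n\to\infty$. The baseline $A_0=A_{0,n}$ is a nonempty hierarchical set of order at most $r$, with $|A_0|\le K^{1-\delta}$. The candidate set $\mathcal A_n$ consists of all hierarchical $A\supset A_0$ of order at most $r$ with $|A|\le K$.

The baseline may be just the intercept. It may also be so large that every candidate is undersmoothed, and our lower bounds hold even then. We write $\Lambda_n$ for the union of the candidates.

For $r\ge2$, the number of hierarchical subsets of $\mathbb N_0^r$ with at most $K$ elements has logarithm of order $K^{1-1/r}$ (Bhatia, Prasad, and Arora (1997)). A candidate is determined by its intersections with the $\binom dr$ coordinate subspaces of dimension $r$. Hence $p=|\mathcal A_n|$ satisfies
$$\log p\le CK^{1-1/r}. \tag{2.1}$$
Our results are stated in terms of
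$$\psi_1(K)=\sqrt{\log\log K},\qquad \psi_2(K)=(\log K)^{5/4},\qquad \psi_r(K)=K^{1/2-1/r}\quad(r\ge3).$$

## 3 Pointwise Inference

Fix $x\in(-1,1)^d$ and $\alpha\in(0,1)$. Let $\tilde\varepsilon_i$ be the residuals from the regression on all terms in $\Lambda_n$, and let $e_i$ be independent standard normal draws. Following the approach of Kang (2019), define $\widehat c_{1-\alpha}(x)$ as the $1-\alpha$ quantile, given the data, of
$$\max_{A\in\mathcal A_n}\frac{|\sum_ie_i\widehat k_A(x,x_i)\tilde\varepsilon_i|}{(\sum_i\widehat k_A(x,x_i)^2\tilde\varepsilon_i^2)^{1/2}}. \tag{3.1}$$

**Assumption 3.1.** (Regularity conditions)

(i) The data are i.i.d. from (1.1). The density $f$ of $x_i$ is strictly positive and $d+1$ times continuously differentiable on $[-1,1]^d$.

(ii) $E(\varepsilon_i^2\mid x_i)\ge c$, and $E(|\varepsilon_i|^q\mid x_i)\le C$ for some $q\ge4$.

(iii) $K^3\le n^{1-2/q-\delta}$ and $\sqrt n\,\rho(\Lambda_n)\to0$.

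Part (i) allows dependent covariates. For large $q$, part (iii) is close to the conditions that Newey (1997) imposes on a single power series.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, $\widehat c_{1-\alpha}(x)\asymp_P\psi_r(K)$. If also $\sqrt n\,\rho(A_0)\to0$, then*
$$\max_{A\in\mathcal A_n}|\widehat T(A,x)|\asymp_P\psi_r(K). \tag{3.2}$$

Under the conditions for (3.2), the *t*-statistic of every nonrandom sequence of candidates is asymptotically standard normal. The divergence is therefore due to the search alone. A researcher who tests a true value of $g_0(x)$ and reports the most significant candidate defeats any critical value of smaller order than $\psi_r(K)$.

The simulated critical value is asymptotically exact, despite the number of candidates.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, with $K^3\psi_r(K)^4\le n^{1-2/q-\delta}$. Put*
$$CI(A)=\Big[\widehat g(A,x)\pm\widehat c_{1-\alpha}(x)\sqrt{\widehat V(A,x)/n}\Big].$$
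*If $\sqrt n\,\rho(A_0)\psi_r(K)\to0$, then $P(g_0(x)\in CI(A)\text{ for all }A\in\mathcal A_n)\to1-\alpha$. For any baseline, every data-dependent $\widehat A\in\mathcal A_n$ with $\sqrt n\,\rho(\widehat A)\psi_r(K)\to_p0$ satisfies $\liminf_nP(g_0(x)\in CI(\widehat A))\ge1-\alpha$.*

**Remark 3.1** (Effective dimension). Let $r\ge3$ and $K\asymp m^r$. A polynomial of degree $m$ in $r$ variables has a standard error of order $\sqrt{m^r/n}$. The protected interval has length of order $\sqrt{m^{2r-2}/n}$, as if there were $2r-2$ variables.

The reason is easiest to see with independent covariates. There are about $m^{r-1}$ terms of top degree, and each can be kept or dropped freely. Keeping those that push the estimate upward moves it by about $m^{r-1}/\sqrt n$.

We next ask whether the loss can be repaired after the search. A common recommendation is to undersmooth by enlarging the selected model. An *enlargement rule with factor $\lambda$* is a nonrandom map $\mathcal E$ from $\mathcal A_n$ to hierarchical sets such that $A\subset\mathcal E(A)$ and $|\mathcal E(A)|\le\lambda|A|$.

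One such rule rounds every nonzero exponent up to the next element of $\{1,2,4,8,\dots\}$ and then adds all divisors of the resulting monomials. Denote the result by $A^\#$, and let $p^\#$ be the number of distinct sets $A^\#$.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold with $r\ge2$.*

*(i) We have $|A^\#|\le2^r|A|$ and $\log p^\#\le\binom dr(\log_2K+3)^{r-1}\log4$. Let $\widehat A\in\mathcal A_n$ be any data-dependent choice with $\sqrt n\,\rho(\widehat A^\#)(\log K)^{(r-1)/2}\to_p0$. Then the interval*
$$\Big[\widehat g(\widehat A^\#,x)\pm\sqrt{2\log(p^\#/\alpha)}\,\sqrt{\widehat V(\widehat A^\#,x)/n}\Big]$$
*has asymptotic coverage at least $1-\alpha$. Its length is $\sqrt{|\widehat A|/n}\;O_p((\log K)^{(r-1)/2})$.*

*(ii) Suppose $\sqrt n\,\rho(A_0)\to0$. For each $\lambda$ there is $c>0$ such that every sequence of enlargement rules with factor $\lambda$ satisfies*
$$P\Big(\max_{A\in\mathcal A_n}|\widehat T(\mathcal E(A),x)|\ge c(\log K)^{(r-1)/2}\Big)\to1.$$

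*(iii) Suppose $\sqrt n\,\rho(A_0)\to0$. If $\mathcal E$ multiplies every exponent by a fixed positive integer and adds all divisors, then $\max_{A\in\mathcal A_n}|\widehat T(\mathcal E(A),x)|\asymp_P\psi_r(K)$.*

Rounding succeeds because it discards the fine detail of the selected set, which multiplication preserves. It also avoids the combinatorial maximization in (3.1), since the stated upper bound can be used in place of $p^\#$.

## 4 Uniform Inference

Let $\mathcal X_0=[-a,a]^d$ with $0<a<1$. Define $\widehat c_{1-\alpha}$ as the conditional $1-\alpha$ quantile of the supremum of (3.1) over $x\in\mathcal X_0$.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold with $r\ge2$. Then $\widehat c_{1-\alpha}\asymp_P\psi_r(K)$. Under the corresponding conditions of Theorem 3.2, both of its conclusions hold for coverage of $g_0$ on all of $\mathcal X_0$ by the bands*
$$\Big[\widehat g(A,x)\pm\widehat c_{1-\alpha}\sqrt{\widehat V(A,x)/n}\Big],\qquad x\in\mathcal X_0.$$

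Once interactions are searched, a band thus needs a critical value of the same order as a single point.

## 5 Extension: Partially Linear Model

Now let the polynomial serve as a set of controls:
$$y_i=\theta_0w_i+g_0(x_i)+\varepsilon_i,\qquad w_i=g_w(x_i)+v_i.$$
We condition on $x_1,\dots,x_n$, which are arbitrary, and write $Y,W,g,g_w,v,\varepsilon$ for the corresponding $n$-vectors. Let $H_A$ project onto the columns in $A$, and put $M_A=I-H_A$. Define
$$\widehat v_A=M_AW,\qquad \widehat\theta(A)=\frac{\widehat v_A'Y}{\|\widehat v_A\|^2},\qquad \widehat\varepsilon_A=M_A(Y-\widehat\theta(A)W).$$
The Eicker–White standard error is $\widehat s(A)=(\sum_i\widehat v_{Ai}^2\widehat\varepsilon_{Ai}^2)^{1/2}/\|\widehat v_A\|^2$, and $\widehat T(A)=(\widehat\theta(A)-\theta_0)/\widehat s(A)$.

**Assumption 5.1.** (Regularity conditions, partially linear model)

(i) The pairs $(v_i,\varepsilon_i)$ are independent, with $Ev_i=0$ and $E(\varepsilon_i\mid v_i)=0$.

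(ii) $Ev_i^2\ge c$, $E(\varepsilon_i^2\mid v_i)\ge c$, $E\exp(v_i^2/C)\le2$, and $E(\exp(\varepsilon_i^2/C)\mid v_i)\le2$.

(iii) $\|M_{A_0}g\|^2+\|M_{A_0}g_w\|^2=o(\sqrt n)$.

Part (iii) says that the baseline approximates both functions with root mean squared error $o(n^{-1/4})$.

**Theorem 5.1.** *Let Assumption 2.1 hold with $r\ge2$, and put $\kappa_n=\psi_r(K)\sqrt{K/n}$.*

*(i) If Assumption 5.1 holds and $\kappa_n\to0$, then $\max_{A\in\mathcal A_n}|\widehat T(A)-\widehat T(A_0)|\to_p0$. For every data-dependent $\widehat A\in\mathcal A_n$,*
$$P\big(\theta_0\in[\widehat\theta(\widehat A)\pm z_{1-\alpha/2}\,\widehat s(\widehat A)]\big)\to1-\alpha.$$

*(ii) Let the $x_i$ be i.i.d. with independent arcsine coordinates on $[-1,1]$. Let $g_0=g_w=0$ and $A_0=\{0\}$, and let $v_i,\varepsilon_i$ be standard normal, independent of each other and of the design. There is $c>0$ such that, for every $\kappa>0$, $\liminf_n\kappa_n\ge\kappa$ implies*
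$$\liminf_nP\Big(\max_{A\in\mathcal A_n}|\widehat T(A)|>z_{1-\alpha/2}\Big)\ge P\big(|N(0,1)|+c\kappa>z_{1-\alpha/2}\big).$$

The condition $\kappa_n\to0$ gives the last column of the table in the introduction. By part (ii) it cannot be weakened, and the rejection probability can tend to one when $\kappa_n\to\infty$. This includes the regime $K\asymp n$, for which Kang (2019) treats a fixed number of candidates.

**Remark 5.1** (The role of hierarchy). The proof of (i) does not use that the columns are monomials, so it covers any dictionary indexed by $\mathbb N_0^d$. It does use hierarchy. In the Gaussian model, choosing freely among $K$ orthogonal controls shifts the *t*-statistic by order $K/\sqrt n$, so that search is harmless only if $K=o(\sqrt n)$.

The question differs from that of Belloni, Chernozhukov, and Hansen (2014). They construct one selection rule that avoids omitted variable bias. Here the baseline removes that bias and the selection rule is arbitrary.

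## 6 Conclusion

The cost of searching over hierarchical polynomials is governed by the highest order of interaction allowed. It is logarithmic up to order two and polynomial from order three. Rounding the selected exponents restores a logarithmic cost, and the same quantity $\psi_r(K)$ determines when a search over controls can be ignored.

We have determined orders of magnitude, not leading constants, and have not studied finite-sample performance. The nonparametric results concern the level of $g_0$ at interior points under a smooth design density. Derivatives, boundary points and rough densities are not covered.

## Appendix A Proofs

### A.1 Preliminaries and Useful Lemmas

Throughout, $\xi$ has independent standard normal coordinates, and $\xi(S)=\sum_{\nu\in S}\xi_\nu$. A subset of an ordered set is *lower* if it contains everything below each of its elements. The empty set is lower.

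We use the following published results. In (F1)–(F4), $(X_t)$ is a centered Gaussian process with distance $(E(X_s-X_t)^2)^{1/2}$. For (F1)–(F3), see Vershynin (2018, Chapters 5 and 7) and Talagrand (2014, Section 2.4).

**(F1)** (Sudakov–Fernique) If all distances increase, $E\max X_t$ does not decrease.

**(F2)** If $t_1,\dots,t_m$ are at mutual distance at least $a$, and each nonempty set $T_j$ lies within distance $\sigma$ of $t_j$, then
$$E\max_{\cup_jT_j}X_t\ge(ca-C\sigma)\sqrt{\log m}+\min_jE\max_{T_j}X_t.$$
The case $T_j=\{t_j\}$ is Sudakov's inequality.

**(F3)** If all variances are at most $\sigma^2$, then $\max X_t$ and $\max|X_t|$ each differ from their mean by more than $u$ with probability at most $2e^{-u^2/2\sigma^2}$. Hence the largest of $m$ such maxima has mean at most $C\sigma\sqrt{\log m}$ above the largest mean.

**(F4)** If all variances equal one and $X^*=\sup|X_t|$, then $P(|X^*-u|\le\epsilon)\le4\epsilon(EX^*+1)$ for all $u$ (Chernozhukov, Chetverikov, and Kato (2014)).

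**(F5)** Let $\mathcal L$ be the set of 1-Lipschitz functions on $[0,1]$ that vanish at both ends. There are sets $T_j\subset\mathcal L$, $j\ge0$, with $|T_j|\le2^{2^j}$ and $\sum_j4^j\min_{t\in T_j}\|h-t\|_{L^2}^2\le C$ for all $h\in\mathcal L$ (the ellipsoid theorem, Talagrand (2014, Section 4.1)).

**(F6)** (Generic chaining and majorizing measures, Talagrand (2014, Sections 2.2 and 2.4), Vershynin (2018, Section 8.6).)

(a) If $T\subset\mathbb R^N$ is finite and $P(|Y_s-Y_t|>\sqrt u\|s-t\|+u)\le2e^{-u}$ for all $s,t\in T$ and $u>0$, then $E\max_{s,t}|Y_s-Y_t|\le C(E\max_Tt'\xi+\log|T|)$.

(b) If $v$ has independent, centered, uniformly sub-Gaussian coordinates, then $\sup_T|t'v|\le C(E\sup_T|t'\xi|+\sqrt u\sup_T\|t\|)$ with probability at least $1-2e^{-u}$.

**(F7)** If a matrix indexed by $\mathbb Z^d$ is boundedly invertible on $\ell^2$ and its entries are $O((1+|\nu-\mu|_\infty)^{-s})$ with $s>d$, then so are the entries of its inverse (Jaffard (1990)).

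**(F8)** Consider $n$ i.i.d. vectors in $\mathbb R^N$ with norm at most $\zeta$. If they are centered, their sum divided by $\sqrt n$ is within quadratic Wasserstein distance $C\zeta\sqrt{N/n}\log n$ of the Gaussian law with the same covariance (Zhai (2018)). If their second moment matrix is bounded, its sample version has spectral error $O_p(\zeta\sqrt{\log N/n})$ whenever this rate tends to zero (Belloni et al. (2015, Lemma 6.2)).

We also use the Varshamov–Gilbert bound: for $k\ge8$, there are at least $2^{k/8}$ binary strings of length $k$ that differ pairwise in at least $k/8$ places.

**Lemma 1.** *Let $B$ be a lattice box whose sides $n_1\ge\dots\ge n_r$ are powers of two. Let $\omega(B)=E\max_S\xi(S)$, where $S$ ranges over the lower subsets of $B$.*

*(a) If $r=2$, then $c(\log2n_2)^{3/4}\le\omega(B)/\sqrt{|B|}\le C(\log2n_1)^{3/4}$.*

*(b) If $r\ge3$, then $\omega(B)\le C|B|(n_1n_2)^{-1/2}\log(2n_1/n_r)$.*

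*Proof.* (a) We follow Talagrand's treatment of the matching theorems. Merging adjacent columns or rows into groups of equal size shows that $\omega(B)/\sqrt{|B|}$ lies between its values for the squares of sides $n_2$ and $n_1$. It is therefore enough to treat a square of side $m$.

Rotated by $45^\circ$, the boundary of a lower set $S$ is a path of $2m$ steps $\pm1$ that starts and ends at zero. Dividing both axes by $2m$ gives $h_S\in\mathcal L$, with
$$|S\triangle S'|=2m^2\|h_S-h_{S'}\|_{L^1}.$$

*Upper bound.* Replace each element of $T_j$ in (F5) by a nearest path, which at most doubles the distances from paths to $T_j$. For $2^J=2m$, let $T_J$ contain all paths. Put $T_{-1}=\{h_\emptyset\}$. Let $\Xi$ be the maximum of $|\xi(S)-\xi(S')|/(2^j|S\triangle S'|)^{1/2}$ over $0\le j\le J$ and distinct $h_S\in T_j$, $h_{S'}\in T_{j-1}$. A union bound gives $E\Xi\le C$.

Let $e_j$ be the $L^2$ distance from $h_S$ to $T_j$. Telescoping along nearest points and applying Hölder's inequality gives
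$$\xi(S)\le C\Xi m\Big(1+\sum_{j\le J}(2^je_j)^{1/2}\Big)\le C\Xi m(J+1)^{3/4}.$$

*Lower bound.* We may assume that $m$ is large. Every $h\in\mathcal L$ is uniformly within $C/m$ of a path $h_{S(h)}$: at step $k$, round $2mh(k/2m)$ down to an integer with the parity of $k$. Thus $X_h=\xi(S(h))/(\sqrt2m)$ satisfies
$$E(X_h-X_{\tilde h})^2=\|h-\tilde h\|_{L^1}+O(1/m).$$

Fix a large even integer $b$, and put $J=\lfloor\frac12\log_bm\rfloor$ and $\epsilon=(8J)^{-1/2}$. We build a tree of depth $J$ with root $h_0=0$. Given $h_{j-1}$, split $[0,1]$ into $b^j$ equal intervals, on each of which $h_{j-1}$ is linear. Call an interval free if the slope there is at most $1/2$ in absolute value. A child $h_j$ adds, on each free interval, an upward or downward tent with slopes $\pm\epsilon$.

All these functions lie in $\mathcal L$. The derivatives added in different generations are orthogonal, so $\int(h_j')^2\le J\epsilon^2=1/8$. Hence at least half of the intervals are always free. By the Varshamov–Gilbert bound, $h_{j-1}$ has at least $2^{b^j/16}$ children at mutual $L^1$ distance at least $\epsilon b^{-j}/32$. All descendants of a child lie within $L^1$ distance $\epsilon b^{-j-1}$ of it.

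The error $O(1/m)$ is negligible relative to both distances. For $b$ large enough, (F2) shows that each generation adds at least $c(\epsilon b^{-j})^{1/2}b^{j/2}=c\sqrt\epsilon$ to the expected maximum over the leaves. The total is $cJ\sqrt\epsilon\ge c(\log m)^{3/4}$.

(b) For $0\le k\le\log_2n_1$, cut side $l$ into $k_l=\min(2^k,n_l)$ equal parts. Let $S_k$ be the union of the resulting cells that are contained in $S$, and put $S_{-1}=\emptyset$. Slicing along the first two coordinates shows that $S_k$ takes at most $4^{2^kk_3\cdots k_r}$ values. It also determines $S_{k-1}$.

Arrange the cells in chains that advance simultaneously in all coordinates with $n_l>2^k$. Each chain has at most one cell that meets both $S$ and its complement. The number of chains is at most $r2^{-k}$ times the number of cells. Hence $|S\setminus S_k|\le r2^{-k}|B|$, and $S_k=S$ at the last level. Applying the Gaussian maximal inequality to each $\xi(S_k\setminus S_{k-1})$ gives
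$$\omega(B)\le C\sum_k(|B|k_3\cdots k_r)^{1/2}\le C(|B|n_3\cdots n_r)^{1/2}\log(2n_1/n_3),$$
because the terms grow geometrically until $2^k=n_3$. ∎

**Lemma 2.** *Let $\omega_r(K)=E\max_S\xi(S)$, where $S$ ranges over the lower subsets of $\mathbb N^r$ with $|S|\le K$, and let $K\ge2$. Then $\omega_1(K)\le2\sqrt K$, and*
$$\omega_r(K)\asymp\sqrt K\,\psi_r(K)\qquad(r\ge2).$$
*The same upper bounds hold, up to a constant, for hierarchical subsets of $\mathbb N_0^d$ with order at most $r$ and size at most $K$.*

*Proof.* The case $r=1$ follows from Doob's inequality.

*Upper bound for $r=2$.* For $0\le j,k\le1+\log_2K$, take the maximum of $2^{-(j+k)/2}\xi(S')$ over the lower subsets $S'$ of $[2^j,2^{j+1})\times[1,2^k]$. Let $\Xi$ be the largest of these maxima. Lemma 1(a) and (F3) give $E\Xi\le C(\log K)^{3/4}$.

Let $b_j$ be the height of column $2^j$ of $S$. Heights are nonincreasing, so $\sum_j2^jb_j\le2K$. The part of $S$ in columns $[2^j,2^{j+1})$, if nonempty, is a lower subset of one of the boxes above with $2^k\le2b_j$. Therefore
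$$\xi(S)\le\Xi\sum_{j\le\log_2K}(2^{j+1}b_j)^{1/2}\le C\Xi\sqrt{K\log K}.$$

*Lower bound for $r=2$.* For large $K$, let $k$ be the largest integer with $k2^{k+2}\le K$. Consider the boxes
$$B_j=[2^j,2^{j+1})\times[2^{k-j},2^{k-j+1}),\qquad k/3\le j\le2k/3.$$
Points in different boxes are incomparable. Let $F$ consist of the points that lie below some point of a box but in no box. For any lower subsets $S_j\subset B_j$, the set $F\cup\bigcup_jS_j$ is lower and has at most $K$ elements. Maximizing in each box separately gives
$$\omega_2(K)\ge\sum_j\omega(B_j)\ge c\,k\cdot2^{k/2}k^{3/4}\ge c\sqrt K(\log K)^{5/4}.$$

*Upper bound for $r\ge3$.* Partition $\mathbb N^r$ into the boxes $B=\prod_l[2^{j_l},2^{j_l+1})$. A box that meets $S$ has $|B|\le K$. Order its exponents as $j_1\ge\dots\ge j_r$, and put $D=j_1-j_r$. Then
$$\frac{j_1+j_2}2-\frac1r\sum_lj_l=\frac1r\sum_{l\ge3}\Big(\frac{j_1+j_2}2-j_l\Big)\ge\frac D{2r}.$$
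By Lemma 1(b), $\omega(B)\le C|B|^{1-1/r}(1+D)2^{-D/2r}$. At most $(2D+1)^r$ boxes share given values of $|B|$ and $D$. Summing over $D$ and over dyadic $|B|\le K$ gives $CK^{1-1/r}$.

*Lower bound for $r\ge3$.* Let $m=\lfloor K^{1/r}\rfloor$. Take all $\nu$ with $\sum_l\nu_l<m$, together with those having $\sum_l\nu_l=m$ and $\xi_\nu>0$. The expected sum is $\binom{m-1}{r-1}/\sqrt{2\pi}$.

For the last assertion, split a hierarchical set according to the support of $\nu$. This gives the origin and boundedly many lower subsets of copies of $\mathbb N^j$ with $j\le r$. ∎

We now change basis. Let $\ell_k$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]$, and put $\phi_\nu(x)=\prod_l\ell_{\nu_l}(x_l)$. For hierarchical $A$, the functions $(\phi_\nu)_{\nu\in A}$ have the same span as the monomials, so we take them as $P_A$.

Put $Q_{\nu\mu}=E\phi_\nu(x_i)\phi_\mu(x_i)$ and $\Omega_{\nu\mu}=E\phi_\nu(x_i)\phi_\mu(x_i)\varepsilon_i^2$. All principal submatrices of $Q$ and $\Omega$ have eigenvalues in $[c,C]$. Let $a_A=Q_A^{-1}P_A(x)$, extended by zero outside $A$. For $G\sim N(0,\Omega)$, define
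$$U_A=a_A'G,\qquad V_A=a_A'\Omega a_A,\qquad Z_A(x)=U_A/V_A^{1/2}.$$

**Lemma 3.** *Under Assumption 3.1(i), there is an integer $R\ge1$ such that, for all $x\in\mathcal X_0$ and all hierarchical $A,A'$:*

*(a) $\|a_A\|^2\asymp|A|$;*

*(b) $\|a_A-a_{A'}\|^2\le C|A\triangle A'|$;*

*(c) $\sum_{\mu\notin A'}a_A(\mu)^2\ge c\,|\{\nu\in A:\operatorname{dist}(\nu,A')>R\}|$.*

*Proof.* Uniformly on compact subsets of $(0,\pi)$, Laplace's formula (Szegő (1975, Theorem 8.21.2)) gives
$$\ell_k(\cos t)=2(\pi\sin t)^{-1/2}\cos\big((k+\tfrac12)t-\tfrac\pi4\big)+o(1).$$
Consecutive Legendre polynomials have no common zero. Hence $|\ell_k|\le C$ and $\ell_k^2+\ell_{k+1}^2\ge c$ on $[-a,a]$ for all $k$.

It follows that $|\phi_\nu(x)|\le C$. Also, each $\nu$ has a neighbor $\nu^*\le\nu$ with $|\nu-\nu^*|_\infty\le1$ and $|\phi_{\nu^*}(x)|\ge c_0>0$. The map $\nu\mapsto\nu^*$ sends $A$ into $A$ and is at most $2^d$-to-one. Thus $\|P_A(x)\|^2\asymp|A|$, which proves (a).

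The product $\phi_\nu\phi_\mu$ integrates to zero against every polynomial of degree less than $|\nu-\mu|_\infty$ in each variable. Applying Jackson's approximation theorem to $f$ gives
$$|Q_{\nu\mu}|\le C(1+|\nu-\mu|_\infty)^{-d-1}. \tag{A.1}$$
Place disjoint translates of all the countably many sets $A$ in $\mathbb Z^d$. Form the block diagonal matrix with blocks $Q_A$ and the identity elsewhere. It satisfies the hypotheses of (F7), so the absolute row sums of $Q_A^{-1}$ are bounded uniformly in $A$. Consequently
$$|a_A(\mu)|\le C\quad\text{for all }A,\ \mu\text{ and }x\in\mathcal X_0. \tag{A.2}$$

For (b), passing through $A\cap A'$ reduces the claim to the case $A'\subset A$. The vector $Q_A(a_A-a_{A'})$ vanishes on $A'$. At $\nu\in A\setminus A'$ it equals $\phi_\nu(x)-\sum_\mu Q_{\nu\mu}a_{A'}(\mu)$, which is bounded by (A.1) and (A.2). Since $\|Q_A^{-1}\|\le C$, (b) follows.

For (c), take $\nu\in A$. Row $\nu^*$ of $Q_Aa_A=P_A(x)$, together with (A.1) and (A.2), gives
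$$c_0\le C\max_{|\mu-\nu|_\infty\le R}|a_A(\mu)|+C/R.$$
Choose $R$ with $C/R\le c_0/2$. Then some $\mu$ within distance $R$ of $\nu$ has $|a_A(\mu)|\ge c$. If $\operatorname{dist}(\nu,A')>R$, this $\mu$ lies outside $A'$. Each $\mu$ arises from at most $(2R+1)^d$ points $\nu$. ∎

Fix $\lambda\ge1$ and put $\Lambda=\{\nu:\prod_l(\nu_l+1)\le\lambda K\}$. This set contains every hierarchical set of size at most $\lambda K$. Let
$$\eta_n=K^{3/2}n^{1/q-1/2}\log^{d+1}n,$$
which tends to zero at a polynomial rate. Write $Z^*=\max_{A\in\mathcal A_n}|Z_A(x)|$, and let $c(\tau)$ be its $\tau$ quantile.

**Lemma 4.** *Under Assumptions 2.1 and 3.1, $G$ can be constructed jointly with the data so that the following hold with probability tending to one.*

*(a) For all $x$ and all nonempty hierarchical $A\subset\Lambda$ with $\sqrt n\,\rho(A)\le1$, we have $|\widehat V(A,x)/V_A-1|\le\eta_n$ and*
$$|\widehat T(A,x)-Z_A(x)|\le\eta_n(1+|Z_A(x)|)+C\sqrt n\,\rho(A).$$

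*(b) For any fixed small $\epsilon>0$,*
$$(1-\eta_n)c(1-\alpha-\epsilon)-\eta_n\le\widehat c_{1-\alpha}(x)\le(1+\eta_n)c(1-\alpha+\epsilon)+\eta_n.$$
*The same holds for $\widehat c_{1-\alpha}$ when $Z^*$ includes a supremum over $\mathcal X_0$.*

*Proof.* Let $N=|\Lambda|\le CK\log^{d-1}K$ and $\zeta=\sup_u\|P_\Lambda(u)\|$. Since $\ell_k^2\le2k+1$, we have $\zeta^2\le CKN$. Put $G_n=n^{-1/2}\sum_iP_\Lambda(x_i)\varepsilon_i$, so that $\|G_n\|=O_p(\sqrt N)$.

Truncate $\varepsilon_i$ at $n^{1/q}$ and recenter it given $x_i$. This changes $G_n$, and likewise its Gaussian counterpart, by at most $CNn^{2/q-1}$ in mean square. Applying (F8) to the truncated sum yields a coupling with
$$\|G_n-G\|=O_p(\zeta\sqrt N\,n^{1/q-1/2}\log n)=o_p(\eta_n).$$
By (F8) again, $\|\widehat Q_\Lambda-Q_\Lambda\|=o_p(\eta_n/\sqrt N)$. Hence $\widehat a_A=\widehat Q_A^{-1}P_A(x)$ satisfies
$$\|\widehat a_A-a_A\|=\|P_A(x)\|\,o_p(\eta_n/\sqrt N). \tag{A.3}$$
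Here and below, the remainders are uniform in $A$ and $x$.

Write $g_0$ as an element of the span of $P_A$ plus a function bounded by $\rho(A)$. Least squares does not increase the sample norm of the latter, and $\|P_A(x)\|\ge1$. So, with probability tending to one,
$$|\sqrt n(\widehat g(A,x)-g_0(x))-\widehat a_A'G_n|\le C\|P_A(x)\|\sqrt n\,\rho(A). \tag{A.4}$$
In particular, if $\sqrt n\,\rho(A)\le1$, then $\max_i|\widehat\varepsilon_{Ai}-\varepsilon_i|=O_p(\zeta\sqrt{N/n})=o_p(\eta_n)$.

The matrix $n^{-1}\sum_iP_\Lambda(x_i)P_\Lambda(x_i)'\varepsilon_i^2-\Omega_\Lambda$ has mean squared Frobenius norm at most $C\zeta^2N/n$. By the triangle inequality, uniformly in $u\in\mathbb R^\Lambda$,
$$\frac1n\sum_i(u'P_\Lambda(x_i))^2\,\widehat\varepsilon_{Ai}^2=(1+o_p(\eta_n))\,u'\Omega u. \tag{A.5}$$
Since $V_A\asymp\|P_A(x)\|^2$, part (a) follows from (A.3)–(A.5).

Given the data, (3.1) is distributed as $\max_A|\widehat a_A'\tilde G|/(\widehat a_A'\tilde\Omega\widehat a_A)^{1/2}$. Here $\tilde G\sim N(0,\tilde\Omega)$, and $\tilde\Omega$ is the matrix of the quadratic form in (A.5) for $A=\Lambda_n$. By Anderson's inequality, the quantiles of a seminorm of a centered Gaussian vector increase with its covariance matrix. Replacing $\tilde\Omega$ by $\Omega$ therefore multiplies the quantile by $1+o_p(\eta_n)$.

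By (A.3), replacing $\widehat a_A$ by $a_A$ then changes the maximum by at most $o_p(\eta_n)$ times the norm of the Gaussian vector divided by $\sqrt N$. That ratio is bounded outside an event of probability $\epsilon$. This proves (b), with or without the supremum over $x$. ∎

### A.2 Proofs of the Main Results

#### A.2.1 Proof of Theorem 3.1

Take $\mathcal X_0$ to contain $x$. By (F3), $Z^*=EZ^*+O_p(1)$ and $c(\tau)=EZ^*+O(1)$ for fixed $\tau$. In view of Lemma 4, it remains to show that $EZ^*\asymp\psi_r(K)$.

*Upper bound.* Include the empty set, with $U_\emptyset=0$. Lemma 3(b) and (F1) give
$$E\max_{|A|\le k}|U_A|\le CE\max_{|A|\le k}\xi(A),$$
where both maxima are over hierarchical sets of order at most $r$. By Lemmas 2 and 3(a), the expected maximum of $|Z_A|$ over $2^{j-1}<|A|\le2^j$ is at most $C$ if $r=1$, and at most $C\psi_r(K)$ if $r\ge2$. There are $O(\log K)$ such groups. By (F3), combining them adds at most $C\sqrt{\log\log K}$. All these bounds are uniform in $x\in\mathcal X_0$.

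*Lower bound for $r\ge2$.* Embed $\mathbb N^r$ in the first $r$ coordinates and put $L=2R$. For a lower set $S\subset\mathbb N^r$ with $|S|\le K'=K/(2(L+1)^r)$, define
$$A(S)=A_0\cup\{\nu\in\mathbb N_0^d:\nu\le L\beta\text{ for some }\beta\in S\}.$$
Its size is at most $|A_0|+(L+1)^r|S|$, so $A(S)\in\mathcal A_n$ for large $n$.

Let $F=\{\beta\in\mathbb N^r:\prod_l\beta_l\le|A_0|\}$. Take $\beta\in S\setminus(S'\cup F)$ and any $\mu$ within distance $R$ of $L\beta$. For $l\le r$, we have $\mu_l>L(\beta_l-1)$ and $\mu_l\ge\beta_l$. The first inequality rules out $\mu\le L\beta'$ with $\beta'\in S'$. The second rules out $\mu\in A_0$. So $\operatorname{dist}(L\beta,A(S'))>R$, and Lemma 3(c) gives
$$E(U_{A(S)}-U_{A(S')})^2\ge c\,|(S\triangle S')\setminus F|.$$
By (F1), Lemma 2 and the bound $|F|\le CK^{1-\delta}\log^{r-1}K$,
$$E\max_SU_{A(S)}\ge cE\max_S\xi(S\setminus F)\ge c\,[\omega_r(K')-\omega_r(|F|)]\ge c\sqrt K\,\psi_r(K).$$
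Since $V_A\le CK$, it follows that $EZ^*\ge c\psi_r(K)$.

*Lower bound for $r=1$.* For $K^{1-\delta/2}\le2^j\le K/2$, let $A_j$ add to $A_0$ all powers of the first covariate up to $2^j$. If $i<j$, at least $2^{j-1}-R$ elements of $A_j$ are at distance greater than $R$ from $A_i$. By Lemma 3(a) and (c), the vector $a_{A_j}/V_{A_j}^{1/2}$ has norm at least $c$ outside $A_i$. Thus $E(Z_{A_j}-Z_{A_i})^2\ge c$. There are at least $c\log K$ indices $j$, and Sudakov's inequality completes the proof. ∎

#### A.2.2 Proof of Theorem 3.2

Write $\psi=\psi_r(K)$. The rate condition gives $\eta_n\psi^2\to0$. By Lemma 4(b), with probability tending to one,
$$c(1-\alpha-\epsilon)-o(1/\psi)\le\widehat c_{1-\alpha}(x)\le c(1-\alpha+\epsilon)+o(1/\psi).$$
Under the first bias condition, Lemma 4(a) gives $\max_A|\widehat T(A,x)|=Z^*+o_p(1/\psi)$. Under the second, it gives $|\widehat T(\widehat A,x)|\le Z^*+o_p(1/\psi)$. By (F4), shifts of order $o(1/\psi)$ change the distribution function of $Z^*$ by $o(1)$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

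#### A.2.3 Proof of Theorem 3.3

(i) Rounding at most doubles an exponent. Hence $\nu\mapsto\lceil\nu/2\rceil$ maps $A^\#$ into $A$, and this map is at most $2^r$-to-one.

Rounded exponents take $J\le\log_2K+3$ values. So $A^\#$ is determined by $\binom dr$ lower subsets of an $r$-dimensional grid of side $J$. Slicing into planes shows that there are at most $(4^J)^{J^{r-2}}$ choices for each.

Put $c^\#=\sqrt{2\log(p^\#/\alpha)}$. By Lemma 4(a), outside an event of vanishing probability, noncoverage requires $\max_A|Z_{A^\#}|>c^\#-o(1/c^\#)$. This has probability at most $p^\#\exp(-(c^\#)^2/2+o(1))=\alpha+o(1)$. The length follows from Lemmas 3(a) and 4(a).

(ii) Let $k=\lfloor(1-\delta/2)\log_2K\rfloor$. Let $\mathcal Z$ be the set of points $z=(2^{j_1},\dots,2^{j_r},0,\dots,0)$ with $\sum_lj_l=k$ and all $j_l\ge k/(2r)$. Then $|\mathcal Z|\asymp(\log K)^{r-1}$.

Put $C_1=2\cdot16^r\lambda$ and $u=\lfloor|\mathcal Z|/(16C_1)\rfloor$. For $I\subset\mathcal Z$ with $|I|=u$, let $A_I$ consist of $A_0$ and all points below an element of $I$. For large $n$, we have $|A_I|\le2^{r+1}u2^k\le K$, so $A_I\in\mathcal A_n$.

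Define $I^+=\{z\in\mathcal Z:z/4\in\mathcal E(A_I)\}$. For $z\in I^+$, the boxes $\prod_{l\le r}(z_l/8,z_l/4]$ are disjoint subsets of $\mathcal E(A_I)$, each of size $8^{-r}2^k$. Hence $|I^+|\le C_1u\le|\mathcal Z|/16$.

A uniformly random $u$-subset of $\mathcal Z$ has at least $u/2$ elements in a given $I^+$ with probability at most $2^u16^{-u/2}=2^{-u}$. We can therefore choose $I_1,\dots,I_{2^u}$ successively so that $|I_t\setminus I_s^+|\ge u/2$ whenever $s<t$.

For $z\in I_t\setminus I_s^+$, the box $\prod_{l\le r}(z_l/2,z_l]$ lies in $\mathcal E(A_{I_t})$. For large $n$, every point within distance $R$ of this box lies above $z/4$, and hence outside $\mathcal E(A_{I_s})$. These boxes are disjoint, and each has $2^{k-r}$ elements.

By Lemma 3(c), the $2^u$ variables $U_{\mathcal E(A_{I_t})}$ are thus at mutual distance at least $c(u2^k)^{1/2}$. By Lemma 3(a), their standard deviations are at most $C(u2^k)^{1/2}$. Sudakov's inequality gives
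$$E\max_t|Z_{\mathcal E(A_{I_t})}|\ge c\sqrt u\ge c(\log K)^{(r-1)/2}.$$
Now apply (F3) and Lemma 4(a).

(iii) If the multiplier is $b$, then $\mathcal E(A)$ has order at most $r$ and size at most $b^r|A|$. The upper bound in Section A.2.1 therefore applies. Moreover, $\mathcal E(A(S))$ has the same form as $A(S)$, with $bL$ and $\mathcal E(A_0)$ in place of $L$ and $A_0$. So the lower bound applies too. ∎

#### A.2.4 Proof of Theorem 4.1

By Markov's inequality for polynomials and the bound $\|P_A(x)\|\ge1$, the map $x\mapsto a_A/V_A^{1/2}$ has Lipschitz constant at most $K^C$, uniformly in $A\in\mathcal A_n$. Also $E\|G\|\le C\sqrt N$. Replacing $\mathcal X_0$ by a grid of polynomially many points in $K$ therefore changes $E\sup_x\max_A|Z_A(x)|$ by at most one.

The bound in Section A.2.1 is uniform in $x$. By (F3), the expected supremum is at most $C\psi_r(K)+C\sqrt{\log K}\le C\psi_r(K)$. A single point gives the matching lower bound. Lemma 4 is uniform in $x$, so the proofs of Theorems 3.1 and 3.2 now apply with this supremum as $Z^*$. ∎

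#### A.2.5 Proof of Theorem 5.1

Put $D_A=v'H_A\varepsilon$ and $\bar h=\max_{A,i}(H_A)_{ii}\le1$. By (2.1), $\log p\le C\kappa_n\sqrt n$.

*Step 1: the effect of the search.* For any design,
$$H_A-H_{A'}=(H_A-H_{A\cap A'})-(H_{A'}-H_{A\cap A'})$$
is a difference of two projections, each of rank at most $|A\triangle A'|$. For a projection $H$ of rank $k$, (F6b) gives $\|Hv\|\le C(\sqrt k+\sqrt u)$ with probability at least $1-2e^{-u}$. Given $v$, the variable $v'H\varepsilon$ is sub-Gaussian with scale $C\|Hv\|$. After adjusting constants,
$$P\big(|D_A-D_{A'}|>C(\sqrt{u|A\triangle A'|}+u)\big)\le2e^{-u}.$$
Apply (F6a) to the indicator vectors of the candidates and of the empty set. Together with Lemma 2, this gives
$$E\max_{A\in\mathcal A_n}|D_A|\le C\big(\sqrt K\,\psi_r(K)+\log2p\big)\le C\kappa_n\sqrt n. \tag{A.6}$$

*Step 2: linearization.* Suppose that $\kappa_n$ is bounded and $\bar h\kappa_n^2\to0$. Then $K=o(n)$. Put $\bar g=M_{A_0}g$ and $\bar g_w=M_{A_0}g_w$, which have norms $o(n^{1/4})$. Since $A\supset A_0$,
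$$\widehat T(A)=\frac{(v+\bar g_w)'M_A(\varepsilon+\bar g)}{(\sum_i\widehat v_{Ai}^2\widehat\varepsilon_{Ai}^2)^{1/2}}.$$
By the sub-Gaussian maximal inequality, uniformly in $A$, the numerator differs from $v'\varepsilon-D_A$ by at most
$$\|\bar g\|\|\bar g_w\|+O_p\big((\|\bar g\|+\|\bar g_w\|)\sqrt{\log2p}\big)=o_p(\sqrt n).$$

For the denominator, let $\|\cdot\|_4$ be the $\ell^4$ norm. We have $E\|H_A\xi\|_4\le(3K)^{1/4}$ and $\|H_Az\|_4\le\bar h^{1/4}\|z\|$ for all $z$. Apply (F6b) to the image under $H_A$ of the unit ball of $\ell^{4/3}$, and take a union bound over $A$. This gives
$$\max_A\big(\|H_Av\|_4^4+\|H_A\varepsilon\|_4^4\big)=O_p\big(K+\bar h\log^2(np)\big)=o_p(n).$$
It follows in turn, uniformly in $A$, that
$$\|\widehat v_A-v\|_4=o_p(n^{1/4}),\qquad \widehat\theta(A)-\theta_0=O_p(n^{-1/2}),\qquad \|\widehat\varepsilon_A-\varepsilon\|_4=o_p(n^{1/4}).$$
By Hölder's inequality, the denominator equals $(\sum_iv_i^2\varepsilon_i^2)^{1/2}+o_p(\sqrt n)$. With $s_n^2=\sum_iEv_i^2\varepsilon_i^2\asymp n$, we conclude that
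$$\max_{A\in\mathcal A_n}\big|\widehat T(A)-(v'\varepsilon-D_A)/s_n\big|\to_p0. \tag{A.7}$$
Lyapunov's theorem gives $v'\varepsilon/s_n\to_dN(0,1)$. Part (i) follows from (A.6) and (A.7).

*Step 3: sharpness.* Reducing $K$ can only reduce the maximum, so we may assume that $\kappa_n\to\kappa/2$. Then $K\asymp n/\log^{5/2}n$ if $r=2$, and $K=O(n^{3/4})$ if $r\ge3$. Since $|\Lambda_n|\le CK\log^{r-1}K$, we have $|\Lambda_n|\log n=o(n)$ in both cases.

Products of normalized Chebyshev polynomials are bounded and orthonormal for this design, and they span the same hierarchical spaces. By (F8), their sample Gram matrix on $\Lambda_n$ has eigenvalues in $[1/2,2]$ with probability tending to one. Condition on such a design. Then $\bar h\le CK/n\to0$, so (A.7) holds with $s_n=\sqrt n$.

Let $\Phi$ be the design matrix in this basis, divided by $\sqrt n$. For each $\nu\in A\triangle A'$, column $\nu$ of $(H_A-H_{A'})\Phi$ has squared norm at least $1/2$. Since $\|\Phi\|^2\le2$,
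$$\|H_A-H_{A'}\|_F^2\ge|A\triangle A'|/4.$$

Let $\mathcal F\subset\mathcal A_n$ with $|\mathcal F|\to\infty$. The map $v\mapsto\|(H_A-H_{A'})v\|$ is 1-Lipschitz and has second moment $\|H_A-H_{A'}\|_F^2$. By Gaussian concentration, with probability tending to one,
$$|A\triangle A'|/8\le\|(H_A-H_{A'})v\|^2+C\log|\mathcal F|\quad\text{for all }A,A'\in\mathcal F.$$
Given $v$, the process $D_A$ is Gaussian. Add an independent $N(0,C\log|\mathcal F|)$ variable to each $D_A$ and apply (F1). This yields
$$E\Big[\max_{\mathcal F}D_A\Bigm|v\Big]\ge cE\max_{\mathcal F}\xi(A)-C\log|\mathcal F|. \tag{A.8}$$

If $r=2$, take $\mathcal F=\mathcal A_n$. By Lemma 2 and (2.1), the right side of (A.8) is at least $c\sqrt K\,\psi_2(K)$.

If $r\ge3$, use the first $r$ covariates and put $m=\lfloor K^{1/r}\rfloor-1$. There are $L\asymp K^{1-1/r}$ monomials of degree $m$. Each member of $\mathcal F$ will contain a subset of these and all monomials of lower degree. For small fixed $\epsilon>0$, the Varshamov–Gilbert bound provides $\lfloor e^{\epsilon L}\rfloor$ subsets that differ pairwise in at least $L/8$ elements. By Sudakov's inequality, the right side of (A.8) is at least $(c\sqrt\epsilon-C\epsilon)L$. For small enough $\epsilon$, this is at least $c\sqrt K\,\psi_r(K)$.

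In both cases the conditional variances satisfy $\max_A\|H_Av\|^2=O_p(K)$, while $\psi_r(K)\to\infty$. By (F3), $\max_AD_A\ge c\kappa\sqrt n$ with probability tending to one, where $c$ does not depend on $\kappa$. By symmetry, the same holds for $-D_A$. Then (A.7) gives
$$\max_{A\in\mathcal A_n}|\widehat T(A)|\ge|v'\varepsilon|/\sqrt n+c\kappa-o_p(1),$$
which proves (ii). ∎
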